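\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\BUC}{\mathrm{BUC}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
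\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Which path-dependent PDEs are well posed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Solvers for path-dependent PDEs (PPDEs) have been proposed for operators of arbitrary order, with the aim of reaching equations that have no probabilistic representation. We determine, in two settings, which scalar PPDEs of first order in time can be well posed for bounded smooth data. For fully nonlinear equations in Dupire's derivatives with smooth real coefficients, smooth solutions are determined by their terminal values on every time interval if and only if the equation is degenerate parabolic of order at most two. If a linear equation violates this condition uniformly, as the biharmonic heat equation does, then every smooth functional is a uniform limit of exact solutions with the same initial and terminal values. For constant-coefficient equations on the forward curve of a fractional Volterra process with $H\neq1/2$, existence fails: unless the equation is of Feynman--Kac type, the smooth terminal data that admit a bounded classical solution form a meagre set. For a general kernel, the polyharmonic heat equations of order at least four are solvable for all smooth data exactly when the singular values of the kernel decay exponentially.
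\end{abstract}

\maketitle

\section{Introduction}

\subsection{Path-dependent PDEs}
Conditional expectations of path functionals solve equations on path space. We follow Pannier and Salvi~\cite{PS} in dividing these equations into two generations. In the first, due to Dupire~\cite{Dupire}, the state at time $t$ is the past of a path $\omega$, and the space derivative moves its current value. A general equation of this kind reads
\begin{equation}\label{eq:intro1}
\partial_t u+F(t,\omega,u,\partial_\omega u,\dots,\partial_\omega^M u)=0 .
\end{equation}
The second generation, due to Viens and Zhang~\cite{VZ}, is designed for Volterra processes $\int_0^t K(t,r)\D W_r$. The state is a forward curve $\gamma$, and the space derivative is taken in the direction $K_t=K(\cdot,t)$. With constant coefficients, the equation is
\begin{equation}\label{eq:intro2}
\partial_t u+P(\partial_{K_t})u=0,\qquad u(T,\cdot)=\Phi,
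\end{equation}
where $P$ is a polynomial. For example, VIX options under rough volatility correspond to $P(z)=z^2/2$, $K(s,t)=(s-t)^{H-1/2}$, and a functional $\Phi$ of the curve on a window $[T,T+\Delta]$; see~\cite{Pannier}.

\subsection{Equations without a probabilistic representation}
The signature kernel solver of~\cite{PS} is formulated for constant-coefficient operators of any order. Its authors point out that, unlike Monte Carlo, it does not need a probabilistic representation of the solution. Their convergence theorem does assume that the equation has a unique solution, and all their examples are Kolmogorov equations. This leaves a basic question: are there any other well-posed PPDEs?

In finite dimension there are many. The equation $\partial_tu=\partial_x^4u$ has exactly one bounded solution for each bounded smooth terminal value, although it has no maximum principle. We show that this freedom disappears on path space, unless the memory is exponentially close to being finite-dimensional.

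\subsection{Contributions}
All our equations are scalar and of first order in time. ``Smooth'' always includes the boundedness of every derivative; Section~\ref{sec:PPDEs} gives the definitions.
\begin{enumerate}[(1)]
\item \emph{Uniqueness forces the maximum principle} (Theorem~\ref{th:unique}). Let $F$ be smooth, of any order and in any dimension. Smooth solutions of~\eqref{eq:intro1} are determined by their terminal values on every time interval if and only if $F$ involves no derivative of order three or more and is nondecreasing in the Hessian. For linear equations, these are the equations with a Feynman--Kac formula.
\item \emph{Otherwise the solutions can be dense} (Theorem~\ref{th:flex}). Suppose that a real linear equation violates this condition uniformly in a fixed direction. Then each smooth functional is a uniform limit of smooth solutions that share both its initial and its terminal value.
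\item \emph{Existence forces a Feynman--Kac formula} (Theorem~\ref{th:exist}). Take the fractional kernel with $H\in(0,1)\setminus\{1/2\}$ and data depending on the window $[T,T+\Delta]$. Then~\eqref{eq:intro2} has a bounded classical solution for every smooth $\Phi$ if and only if $P$ is of Feynman--Kac type. For every other $P$, a generic smooth $\Phi$ admits no such solution.
\item \emph{The amount of memory needed} (Theorem~\ref{th:threshold}). Let $t\mapsto K_t$ be any continuous curve in a Hilbert space. The polyharmonic heat equations of order at least four are solvable for all smooth data if and only if the singular values of the kernel decay exponentially.
\end{enumerate}

The mechanism behind (1) and (2) can be seen on $\cL=\partial_t-\partial_\omega^4$. Time integrals have no space derivative in Dupire's calculus. Hence every positive functional $w$ produces an exact solution
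\[
u=w\,\exp\Big(-\int_0^t\frac{\cL w}{w}\D s\Big).
\]
Since $\cL$ has no maximum principle, $\cL w$ can be positive where $w$ is maximal. Path dependence lets us build into $w$ a fast relaxation towards that maximum, so that $\cL w/w\ge ch^{-4}$ everywhere, while the derivatives of $w$ are only polynomial in $1/h$. Then $u$ is of order one at time $0$ and exponentially small, with all its derivatives, at time $T$. Gluing infinitely many scales gives exact null solutions. A forward curve cannot store such a time integral, so (3) and (4) need a different argument, based on high-dimensional Fourier analysis.

\subsection{Related literature}
Existence and uniqueness theories for PPDEs, classical or viscosity, take second order and degenerate parabolicity as standing assumptions; see~\cite{BJP,CF,Dupire,ETZ,Pannier,VZ}. In finite dimension this structure is known to follow from positivity or from a comparison principle~\cite{AGLM,Courrege,Pawula}. Here we derive it from uniqueness alone, or from existence alone.

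The closest earlier results concern path measures. Cameron~\cite{Cameron} proved that Wiener measure with non-real variance has infinite total variation. Krylov~\cite{Krylov} and Hochberg~\cite{Hochberg} studied the same phenomenon for higher-order heat equations; see~\cite{AM} for a survey and~\cite{Datta} for a recent discussion of the Dirac equation. Such results exclude an estimate in the supremum norm of the data. They do not exclude well-posedness with a loss of derivatives, and Theorem~\ref{th:threshold} shows that this can occur in infinite dimension. Thomas~\cite{Thomas} studied Fresnel integrals as distributions whose order grows with the dimension, which is the effect used in Step~3 of the proof of Theorem~\ref{th:exist}. To our knowledge, the four theorems above are new.

Several tools are borrowed. The choice of a function whose higher derivative has a prescribed sign at its maximum goes back to~\cite{Courrege,Pawula}. The formula for $u$ above is that of the usual exponential martingale of a Markov process. Gluing modes of increasing frequency is the method of Cohen and Pli\'s \cite[Section~13.6]{Hormander}, and the passage from solvability to an a priori estimate is standard for the Cauchy problem \cite[Chapter~XII]{Hormander}. Statement (2) is a dense $h$-principle in the terminology of~\cite{Gromov}.

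\subsection{Outline}
Section~\ref{sec:PPDEs} defines the equations and their solutions. Section~\ref{sec:test} constructs the test functionals. The main theorems are stated and proved in Section~\ref{sec:main}, and Section~\ref{sec:outlook} lists what remains open. Two technical estimates are proved in Appendix~\ref{sec:app}. The letters $c,C$ denote positive constants that may change from line to line.

\section{Path-dependent PDEs}\label{sec:PPDEs}

\subsection{Functionals of stopped paths}
Fix $T>0$ and $d\ge1$. Let $\bD$ be the space of c\`adl\`ag paths $[0,T]\to\bR^d$ with the supremum norm. A \emph{functional} on an interval $I\subset[0,T]$ is a map $u:I\times\bD\to\bR$ with $u(t,\omega)=u(t,\omega_{t\wedge\cdot})$. Continuity refers to the distance $\abs{t-t'}+\norm{\omega_{t\wedge\cdot}-\omega'_{t'\wedge\cdot}}_\infty$. With $(\mathbf e_i)$ the canonical basis of $\bR^d$, Dupire's derivatives are
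\[
\partial_tu(t,\omega)=\lim_{h\downarrow0}\frac{u(t+h,\omega_{t\wedge\cdot})-u(t,\omega)}h,\qquad
\partial_iu(t,\omega)=\frac{\mathrm d}{\mathrm dh}\Big|_{h=0}u(t,\omega+h\mathbf e_i1_{[t,T]}).
\]
We write $\partial^\alpha=\partial_1^{\alpha_1}\cdots\partial_d^{\alpha_d}$, and $\partial^{\mathfrak w}$ for an arbitrary word in $\partial_t,\partial_1,\dots,\partial_d$.

Let $\cB(I)$ be the space of continuous functionals whose Fr\'echet derivatives $D^ju$ in $\omega$ exist and are bounded on $I\times\bD$ for all $j\ge0$. For $I=[t_0,t_1)$, let $\cS=\cS(I)$ be the space of functionals such that every $\partial^{\mathfrak w}u$ exists and lies in $\cB(I)$. The seminorms $\sup\norm{D^j\partial^{\mathfrak w}u}$ make $\cS$ a Fr\'echet algebra. A \emph{smooth functional on $[t_0,t_1]$} is a continuous functional on $[t_0,t_1]$ whose restriction to $[t_0,t_1)$ lies in $\cS$. A function $F(t,\omega,p)$ with a finite-dimensional parameter $p$ is \emph{smooth} if $p\mapsto F(\cdot,\cdot,p)$ is a $C^\infty$ map into $\cS$. Substituting elements of $\cS$ for $p$ then gives an element of $\cS$.

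We shall often define functionals by an ordinary differential equation along each path,
\[
Z(t,\omega)=z_0+\int_{t_0}^tb(s,\omega,Z(s,\omega))\D s,
\]
where $b$ is a continuous functional, smooth in its parameter. The value $Z(t,\omega)$ depends only on $\omega|_{[0,t)}$, and the integrand is right-continuous in $s$. Therefore
\begin{equation}\label{eq:memory}
\partial_iZ=0,\qquad\partial_tZ=b(\cdot,\cdot,Z).
\end{equation}
If $b$ is smooth and $Z$ is bounded, then $Z\in\cS$, by Gr\"onwall's lemma and~\eqref{eq:memory}. We also record a consequence of the variation of constants formula. If $\dot z=-\lambda z+\lambda g+S$ with $\lambda\ge0$, then
\begin{equation}\label{eq:ode}
\abs{z(t)}\le\max\Big(\abs{z(t_0)},\sup_{\lambda>0}\abs g\Big)+T\sup\abs S .
\end{equation}

\subsection{The first generation}
Let $Ju=(\partial^\alpha u)_{\abs\alpha\le M}$, and let $F$ be real and smooth on $[0,T)$. A \emph{smooth solution on $[t_0,t_1]$} is a smooth functional on this interval such that
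\begin{equation}\label{eq:first}
\partial_tu+F(t,\omega,Ju)=0\quad\text{on }[t_0,t_1)\times\bD .
\end{equation}
Its \emph{linearisation} is the operator $\partial_t+\sum_\alpha\partial_{p_\alpha}F(t,\omega,Ju)\,\partial^\alpha$.

\begin{definition}
An operator $\cL=\partial_t+\sum_\alpha a_\alpha\partial^\alpha$ is a \emph{Kolmogorov operator} if, at every $(t,\omega)$,
\[
a_\alpha=0\quad\text{for }\abs\alpha\ge3,\qquad\sum_{\abs\alpha=2}a_\alpha\xi^\alpha\ge0\quad\text{for all }\xi\in\bR^d .
\]
Equation~\eqref{eq:first} is \emph{degenerate parabolic of order at most two} if $a_\alpha=\partial_{p_\alpha}F(t,\omega,p)$ satisfies these conditions at every $(t,\omega,p)$.
\end{definition}

\subsection{The second generation}\label{subsec:second}
Let $E$ be a real separable Hilbert space and $t\mapsto K_t$ a continuous map from $[0,T]$ to $E$. Let $P$ be a polynomial of degree $m$ with complex coefficients, and put $p(\xi)=P(\I\xi)$. The data lie in the Fr\'echet space $C_b^\infty(E)$ of complex functions with bounded Fr\'echet derivatives of all orders. Its norms are denoted by $\norm\cdot_{C^k}$.

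We allow solutions to be defined on another space of paths. A \emph{state space} is a Banach space $V$, together with a bounded linear map $\pi:V\to E$ with dense range and a continuous map $\widetilde K:[0,T)\to V$ such that $\pi\widetilde K_t=K_t$. The simplest choice is $V=E$. Let $\BUC^m(V)$ be the space of functions whose derivatives up to order $m$ are bounded and uniformly continuous. A \emph{bounded classical solution} with datum $\Phi$ is a function $u\in C([0,T];\BUC^0(V))\cap C([0,T);\BUC^m(V))$ such that
\begin{equation}\label{eq:second}
\partial_tu+P(\partial_{\widetilde K_t})u=0\quad\text{for }t<T,\qquad u(T,\cdot)=\Phi\circ\pi .
\end{equation}
Here $\partial_t$ is the ordinary time derivative at a fixed path, as in~\cite{VZ}, and $\partial_v$ is the derivative in the direction $v$. Our main example is the \emph{fractional forward curve}
\begin{equation}\label{eq:frac}
E=L^2([T,T+\Delta]),\qquad K_t(s)=(s-t)^{H-1/2},\qquad H\in(0,1)\setminus\{1/2\},\quad\Delta>0 .
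\end{equation}
One may take $V=C([T,T+\Delta])$. One may also take $V=L^2([0,T+\Delta])$, with $\pi$ the restriction map, which lets the solution depend on the whole path.

\begin{definition}
The polynomial $P$ is \emph{of Feynman--Kac type} if $P(z)=a_2z^2+a_1z+a_0$, where either $a_2>0$, or $a_2=0$ and $a_1\in\bR$.
\end{definition}

For real $P$ this says that $m\le2$ and $a_2\ge0$. If $P$ is of Feynman--Kac type, It\^o's formula shows that a solution on $E$, and hence on any state space, is given by
\begin{equation}\label{eq:FK}
u(t,\gamma)=\E^{(a_0+\theta^2/2)(T-t)}\,\bE\Big[\E^{\I\theta(W_T-W_t)}\,\Phi\Big(\gamma+\int_t^TK_s\big(\re a_1\D s+\sqrt{2a_2}\D W_s\big)\Big)\Big].
\end{equation}
Here $\theta=\im a_1/\sqrt{2a_2}$ if $a_2>0$, and $\theta=0$ otherwise.

The amount of memory is measured by the singular values $s_1\ge s_2\ge\cdots$ of the Hilbert--Schmidt operator
\[
\cK:E\to L^2([0,T]),\qquad(\cK\ell)(t)=\langle\ell,K_t\rangle .
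\]
We say that they \emph{decay exponentially} if $s_N\le C\E^{-cN}$ for all $N$.

\section{Test functionals}\label{sec:test}

\subsection{A mean-reverting filter}
Fix $I=[t_0,t_1)$, a unit vector $e\in\bR^d$, an integer $m$ and a sign $\varsigma=\pm1$ such that
\begin{equation}\label{eq:bad}
m\ge3\qquad\text{or}\qquad(m,\varsigma)=(2,-1).
\end{equation}
Let $\cA$ be the set of functions on $\bR$ that are the sum of a polynomial in $\sech$ and $\tanh$ and of a function in $C_c^\infty$. These functions are bounded. The set $\cA$ is stable under $g\mapsto g'$. It is also stable under $g\mapsto\sinh\cdot g'$, because $\sinh\cdot\sech'=-\tanh^2$ and $\sinh\cdot\tanh'=\tanh\cdot\sech$.

\begin{lemma}\label{lem:profile}
There are $\psi\in\cA$ with $1\le\psi\le3$ and $\Lambda_0,c>0$ such that $\vartheta:=-\sinh\cdot\psi'$ satisfies
\[
\vartheta\ge0,\qquad\varsigma\psi^{(m)}+\Lambda_0\vartheta\ge c\quad\text{on }\bR .
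\]
\end{lemma}

\begin{proof}
It is enough to arrange $\vartheta\ge\frac12\tanh^2$ and $\varsigma\psi^{(m)}(0)>0$, and then to take $\Lambda_0$ large. If $m=2$, take $\psi=1+\sech$. If $m\ge3$, add to this function $\varsigma B\ep^mg(y/\ep)$, where $g\in C_c^\infty$ equals $y^m$ near $0$ and $m!B>\abs{\sech^{(m)}(0)}$. The added term is supported in $\abs y\le C\ep$, and its derivative is at most $C\ep^{m-2}\abs y$. Any small $\ep$ will do.
\end{proof}

Given $\Lambda>0$ and $h\in(0,1]$, define the \emph{filter at scale $h$} by
\begin{equation}\label{eq:filter}
Y(t,\omega)=\frac{e\cdot\omega_t}h-Z(t,\omega),\qquad Z(t,\omega)=\Lambda h^{-m}\int_{t_0}^t\sinh Y(s,\omega)\D s .
\end{equation}
The drift pushes $Z$ towards $e\cdot\omega_t/h$, so the solution is global and $\abs Z\le\norm\omega_\infty/h$.

\begin{lemma}\label{lem:filter}
For $g\in\cA$, the functional $g(Y)$ lies in $\cS$, each of its seminorms is bounded by a constant times a power of $1/h$, and
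\begin{equation}\label{eq:filterder}
\partial^\alpha[g(Y)]=h^{-\abs\alpha}e^\alpha g^{(\abs\alpha)}(Y),\qquad\partial_t[g(Y)]=-\Lambda h^{-m}(\sinh\cdot g')(Y).
\end{equation}
\end{lemma}

\begin{proof}
We show by induction that $\norm{D^kY}\le C_kh^{-k}$ for $k\ge1$. Put $\lambda=\Lambda h^{-m}\cosh Y$. In unit directions, $z=D^kZ$ satisfies $\dot z=-\lambda z+\lambda g_k$ and $z(t_0)=0$. We have $\abs{g_1}\le1/h$. For $k\ge2$, the function $g_k$ is a sum of products of lower derivatives of $Y$, of total order $k$, multiplied by $1$ or $\tanh Y$. The bound follows from~\eqref{eq:ode}. In particular $Z$ is Lipschitz in $\omega$. It is also locally Lipschitz in $t$, hence continuous, and so $g(Y)\in\cB$. The identities~\eqref{eq:filterder} follow from~\eqref{eq:memory}. They can be iterated because of the stability of $\cA$.
\end{proof}

\subsection{Gluing filters across scales}
The coefficient that violates the maximum principle may vanish somewhere. We handle this, and the terminal condition, by using finer filters near the zero set of a weight $\rho$.

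\begin{assumption}\label{ass:G}
The function $G(t,\omega,p)$ is smooth on $I$ and $G(\cdot,\cdot,0)=0$. The coefficients $a_\alpha=\partial_{p_\alpha}G(\cdot,\cdot,0)$ vanish for $\abs\alpha>m$, and~\eqref{eq:bad} holds. With $a=\sum_{\abs\alpha=m}a_\alpha e^\alpha$, there are $\rho\in\cS$ and $c_0>0$ such that $\rho\le1$ and $\varsigma a\ge c_0\rho$ on $\{\rho>0\}$.
\end{assumption}

A functional $r\in\cS$ is \emph{flat} if each $D^j\partial^{\mathfrak w}r$ is $O(\rho_+^i)$ for every $i\ge1$. A sequence $(x_n)$ is \emph{rapid} if $x_n=O(2^{-jn})$ for all $j$, and \emph{tame} if $x_n=O(2^{jn})$ for some $j$. For sequences in $\cS$, these two words apply to each seminorm.

\begin{proposition}\label{prop:glue}
Let Assumption~\ref{ass:G} hold.
\begin{enumerate}[(a)]
\item Suppose that $G$ is linear in $p$. For every flat $r$ and every $\ep>0$ there is a flat $v$ such that $\partial_tv+G(t,\omega,Jv)=r$, $v(t_0,\cdot)=0$, and $\abs{\partial^\alpha v}\le\ep$ for $\abs\alpha<m$.
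\item Suppose that $\rho(t_0,\omega)>0$ for some $\omega$. Then $\partial_tv+G(t,\omega,Jv)=0$ has infinitely many flat solutions.
\end{enumerate}
\end{proposition}

\begin{proof}
We treat both cases together, with $r=0$ in case (b).

\textbf{1) The building blocks.} Choose $0\le\chi\in C_c^\infty((\frac12,2))$ with $\sum_{n\ge0}\chi(2^nx)=1$ for $x\in(0,1]$. Choose $0\le\zeta\in C_c^\infty((\frac14,4))$ with $\zeta=1$ on $[\frac12,2]$. Put $\chi_n=\chi(2^n\rho)$ and $\zeta_n=\zeta(2^n\rho)$. On $\{\zeta_n\ne0\}$, the functional $\chi_l$ vanishes with all its derivatives unless $\abs{l-n}\le2$.

Let $h_n=h2^{-(m+5)n}$, with $h\in(0,1]$ to be chosen. Let $Y_n$ be the filter at scale $h_n$ with $\Lambda=\Lambda_0\sup\abs a$; we may assume $a\not\equiv0$. Set
\[
\psi_n=\psi(Y_n),\qquad b_n=\chi_n\psi_n,\qquad\lambda_n=h_n^{-m}\,\frac{a\psi^{(m)}(Y_n)+\Lambda\vartheta(Y_n)}{\psi_n}.
\]
For fixed $h$, these sequences are tame in $\cS$. Where $\varsigma a\ge0$, Lemma~\ref{lem:profile} gives $a\psi^{(m)}+\Lambda\vartheta\ge\varsigma a\,(\varsigma\psi^{(m)}+\Lambda_0\vartheta)\ge c\,\varsigma a$. Hence
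\begin{equation}\label{eq:rate}
\lambda_n\ge\mu_n:=c_12^{-n}h_n^{-m}\qquad\text{on }\{\zeta_n\ne0\}.
\end{equation}
Let $\cL=\partial_t+\sum a_\alpha\partial^\alpha$. By~\eqref{eq:filterder} and Leibniz' rule,
\begin{equation}\label{eq:error}
\cL b_n=\lambda_nb_n+E_n,\qquad\abs{E_n}\le C2^{mn}h_n^{1-m},
\end{equation}
because in each term of $E_n$ the factor $\psi_n$ carries at most $m-1$ space derivatives and no time derivative. The constants $c_1$ and $C$ do not depend on $h$ or $n$.

\textbf{2) An equation for the amplitudes.} Let $Q=G-\sum a_\alpha p_\alpha$. For a real sequence $A=(A_n)_{n\ge0}$ put
\[
R(A)=\sum_lA_lE_l+Q\Big(t,\omega,\sum_lA_lJb_l\Big)-r .
\]
On $\{\zeta_n\ne0\}$ this depends only on the $A_l$ with $\abs{l-n}\le2$. On $\{\rho\le0\}$ it vanishes. We shall solve, along each path,
\begin{equation}\label{eq:amplitude}
\dot A_n=-\zeta_n\big(\lambda_nA_n+R(A)/\psi_n\big),\qquad A_n(t_0)=x_n,
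\end{equation}
with $(A_n)$ rapid in $\cS$. Then $v=\sum_nA_nb_n$ converges in $\cS$. It is flat, since $\rho\ge2^{-n-1}$ on the support of $b_n$. By~\eqref{eq:memory}, \eqref{eq:error} and $\zeta_n\chi_n=\chi_n$,
\[
\partial_tv+G(t,\omega,Jv)-r=\sum_n(\partial_tA_n+\lambda_nA_n)b_n+R(A)=\Big(1-\sum_n\chi_n\Big)R(A)=0 .
\]

\textbf{3) Diagonal dominance.} For $j\ge1$ define the weights $w_n^j=2^{-n\min(n,j)}$ and the norms $\norm A_j=\sup_n\abs{A_n}/w_n^j$. If $A$ depends on $(t,\omega)$, the supremum also runs over these variables. A sequence is rapid exactly when all these norms are finite, and
\begin{equation}\label{eq:weights}
w_l^j\le2^{4n}w_n^j\qquad\text{for }\abs{l-n}\le2\text{ and all }j.
\end{equation}
We claim that, for small $h$, there are $j_0$ and $\ep_0>0$ such that
\begin{equation}\label{eq:dominance}
\sum_l\abs{\partial R/\partial A_l}\le\tfrac12\,2^{-4n}\mu_n\qquad\text{on }\{\zeta_n\ne0\},\quad\text{if }\norm A_{j_0}\le\ep_0 .
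\end{equation}
By~\eqref{eq:error} and the choice of $h_n$, we have $\sum_{\abs{l-n}\le2}\abs{E_l}\le Ch2^{-4n}\mu_n$. Fix $h$ with $Ch\le1/4$. In case (a) we have $Q=0$, so~\eqref{eq:dominance} holds for every $A$, and we take $j_0=1$ and $\ep_0=\infty$. In case (b), use that $\abs{\partial_pQ}\le C\abs p$ for $\abs p\le1$ and that $(Jb_l)$ is tame. The contribution of $Q$ is then at most $C2^{Cn}\max_{\abs{l-n}\le2}\abs{A_l}$. This is at most $\frac14 2^{-4n}\mu_n$ if $j_0$ is large and $\ep_0$ is small.

\textbf{4) Solution of~\eqref{eq:amplitude}.} Take $x=0$ in case (a). In case (b) take $x_n=\theta2^{-n^2}$ with $0<\theta\le\ep_0$, so that $\norm x_j\le\theta$ for all $j$. Given $A$ with $\norm A_{j_0}\le\ep_0$, define $A'$ by the scalar linear equations
\begin{equation}\label{eq:picard}
\dot A_n'=-\zeta_n\big(\lambda_nA_n'+R(A)/\psi_n\big),\qquad A_n'(t_0)=x_n .
\end{equation}
Let $\bar r_n=\mu_n^{-1}\sup_{\zeta_n\ne0}\abs r$. This sequence is rapid, and $\norm{\bar r}_j\le C_jh^m$. From~\eqref{eq:ode}, \eqref{eq:rate}, \eqref{eq:weights} and~\eqref{eq:dominance} we obtain, for every $j$,
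\begin{equation}\label{eq:contraction}
\norm{A'}_j\le\max\big(\norm x_j,\tfrac12\norm A_j+\norm{\bar r}_j\big),\qquad\norm{A'-\widetilde A'}_j\le\tfrac12\norm{A-\widetilde A}_j .
\end{equation}
The iterates started from $0$ therefore stay in the ball $\norm A_{j_0}\le\ep_0$ and converge in every norm $\norm\cdot_j$ to a solution of~\eqref{eq:amplitude}. Lemma~\ref{lem:smooth} shows that this solution is rapid in $\cS$.

In case (a), we have $\norm A_j\le C_jh^m$ and $\abs{\partial^\alpha b_n}\le C2^{Cn}h^{-\abs\alpha}$, with constants independent of $h$. Thus $\abs{\partial^\alpha v}\le Ch$ for $\abs\alpha<m$, and we take $h$ small. In case (b), $v(t_0,\cdot)=\theta\sum_n2^{-n^2}b_n(t_0,\cdot)$ is positive where $\rho(t_0,\cdot)>0$. Different values of $\theta$ give different solutions.
\end{proof}

\subsection{Fourier test functionals}
We turn to the setting of Section~\ref{subsec:second}. For the datum $\E^{\I\langle\ell,\cdot\rangle}$, the obvious solution at time $0$ is the datum multiplied by
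\[
\Psi(\ell)=\exp\int_0^Tp(\cK\ell(t))\D t .
\]
For an injective linear map $L:\bR^N\to E$ and a Schwartz function $\eta$ on $\bR^N$, put $\Phi_\eta(\gamma)=\int\E^{\I\langle Ly,\gamma\rangle}\eta(y)\D y$. The next estimate is independent of $N$, and its proof does not use uniqueness.

\begin{proposition}\label{prop:apriori}
Suppose that the data admitting a bounded classical solution form a non-meagre subset of $C_b^\infty(E)$. Then there are $k$ and $C$ such that $\abs{\Psi(\ell)}\le C(1+\abs\ell)^k$ and, for all $N$, $L$ and $\eta$,
\begin{equation}\label{eq:apriori}
\Big|\int\Psi(Ly)\eta(y)\D y\Big|\le C\norm{\Phi_\eta}_{C^k},\qquad\Big|\int\abs{\Psi(Ly)}^2\eta(y)\D y\Big|\le C\norm{\Phi_\eta}_{C^{2k}} .
\end{equation}
\end{proposition}

\begin{proof}
The pairs $(\Phi,u)$ satisfying~\eqref{eq:second} form a Fr\'echet space, as one sees by writing the equation in integrated form. By the open mapping theorem \cite[Theorem~2.11]{Rudin}, the projection $(\Phi,u)\mapsto\Phi$ is onto and open. So there are $k$ and $C$ such that every $\Phi$ has a solution with $\sup\abs u\le C\norm\Phi_{C^k}$.

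Let $\eta\in C_c^\infty$, and let $u$ be such a solution for $\Phi_\eta$. The map $\Gamma=L^*\pi:V\to\bR^N$ is onto. The abelian group $\ker\Gamma$ has a translation-invariant mean $\mathfrak m$. Set $\bar u(t,\Gamma\gamma)=\mathfrak m[u(t,\gamma+\cdot)]$. This averaging is a contraction for the supremum norm and commutes with translations. It commutes with the derivatives in~\eqref{eq:second}, which are uniform limits of difference quotients. Hence $\bar u$ is a bounded solution on $\bR^N$ of
\[
\partial_t\bar u+P(L^*K_t\cdot\nabla)\bar u=0,\qquad\bar u(T,x)=\int\E^{\I y\cdot x}\eta(y)\D y .
\]
Its Fourier transform, multiplied by the smooth function $\exp(-\int_t^Tp(\cK Ly(s))\D s)$, is a distribution that does not depend on $t$. Therefore $\bar u(0,0)=\int\Psi(Ly)\eta(y)\D y$, which proves the first bound for $\eta\in C_c^\infty$. Taking $N=1$ and letting $\eta$ tend to a Dirac mass gives the growth bound on $\Psi$. The first bound then extends to Schwartz functions by truncation.

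Applying it to translates and derivatives of $\Phi_\eta$ gives $\norm{\Phi_{(\Psi\circ L)\eta}}_{C^k}\le C\norm{\Phi_\eta}_{C^{2k}}$. It also holds with $\overline\Psi$ in place of $\Psi$, because $\Phi_{\bar\eta}(\gamma)=\overline{\Phi_\eta(-\gamma)}$. Combining these two facts gives the second bound.
\end{proof}

We shall use Lewis' lemma~\cite{Lewis}. It states that each $N$-dimensional subspace of $L^q$, $2\le q<\infty$, has a basis $f_1,\dots,f_N$ such that
\begin{equation}\label{eq:lewis}
\int S^{q-2}f_if_j=\delta_{ij},\qquad\text{where }S=\Big(\sum_jf_j^2\Big)^{1/2}.
\end{equation}

\begin{proposition}\label{prop:decay}
Assume~\eqref{eq:apriori} and one of the following conditions:
\begin{enumerate}[(a)]
\item the real polynomial $\re p$ has even degree $q\ge4$ and a negative leading coefficient;
\item $P(z)=a_2z^2+a_1z+a_0$ with $\re a_2\ge0$ and $\im a_2\ne0$.
\end{enumerate}
Then the singular values of $\cK$ decay exponentially.
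\end{proposition}

\begin{proof}
Let $s_N>0$, and let $E_N\subset E$ be the span of the first $N$ singular vectors. Then $\abs\ell\le\norm{\cK\ell}_2/s_N$ on $E_N$. No constant below depends on $N$. For $\re z>0$ we use the complex Gaussian
\[
\eta_z(y)=(2\pi z)^{-N/2}\E^{-\abs y^2/2z},\qquad\Phi_{\eta_z}(\gamma)=\E^{-z\abs{L^*\gamma}^2/2}.
\]
The $j$th derivative of $x\mapsto\E^{-z\abs x^2/2}$ has norm at most $C_j\abs z^{j/2}(1+\abs z^{1/2}\abs x)^j\E^{-\re z\,\abs x^2/2}$. Consequently, for each $\theta<\pi/2$,
\begin{equation}\label{eq:gauss}
\norm{\Phi_{\eta_z}}_{C^{2k}}\le C_\theta(1+\norm L)^{2k}\qquad\text{if }0<\abs z\le1,\ \abs{\arg z}\le\theta .
\end{equation}

(a) Choose $L:\bR^N\to E_N$ such that $\cK Ly=\sum y_jf_j$, where $(f_j)$ satisfies~\eqref{eq:lewis}. Then $\int S^q=N$, so $\norm L\le\norm S_2/s_N\le CN/s_N$. By H\"older's inequality,
\begin{equation}\label{eq:smallball}
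\abs y^2=\int S^{q-2}(\cK Ly)^2\le N^{1-2/q}\norm{\cK Ly}_q^2 .
\end{equation}
The function $Z(z)=\int\abs{\Psi(Ly)}^2\eta_z(y)\D y$ is holomorphic for $\re z>0$. By~\eqref{eq:apriori} and~\eqref{eq:gauss}, its modulus is at most $B:=C(1+N/s_N)^{2k}$ when $0<\abs z\le1$ and $\abs{\arg z}\le\pi/3$. We take $C\ge1$.

For real $z>0$ we have $Z(z)=\bE\abs{\Psi(\sqrt z\,Lg)}^2$, where $g$ is a standard Gaussian vector in $\bR^N$. Moreover $-C(1+\xi^q)\le2\re p(\xi)\le C-c\xi^q$. Since $\bE\norm{\cK Lg}_q^q=C\int S^q=CN$, Jensen's inequality gives
\[
\log Z(\ep)\ge-C-C\ep^2N,\qquad0<\ep\le1,
\]
where we used $q\ge4$. On the other hand, $\abs g^2\ge N/2$ outside an event of probability at most $\E^{-cN}$. In that case~\eqref{eq:smallball} gives $\norm{\cK Lg}_q^q\ge cN$. Therefore
\[
\log Z(z)\le C-cN,\qquad\tfrac12\le z\le1 .
\]

Consider the domain $\{0<\abs z<1,\ \abs{\arg z}<\pi/3\}\setminus[\frac12,1)$. Seen from a small $\ep>0$, the slit $[\frac12,1)$ has harmonic measure at least $c\ep^{3/2}$. To see this, map the sector to a half-disc by $z\mapsto z^{3/2}$ and apply Hopf's lemma at $0$. Since $\log\abs Z$ is subharmonic and bounded above,
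\[
-C-C\ep^2N\le\log Z(\ep)\le\log B+C-c\ep^{3/2}N .
\]
Fixing a small $\ep$ gives $\log B\ge cN-C$, which is the claim.

(b) The subspace of $E_N$ on which $\int\cK\ell=0$ has dimension $N'\ge N-1$. Parametrise it by $L:\bR^{N'}\to E_N$ with $\norm{\cK Ly}_2=\abs y$. Then $\norm L\le1/s_N$ and $\Psi(Ly)=\exp(a_0T-a_2\abs y^2)$. In dimension $N'$, this gives
\[
\Big|\int\Psi(Ly)\eta_z(y)\D y\Big|=\E^{T\re a_0}\abs{1+2a_2z}^{-N'/2}.
\]
Since $a_2\notin\bR$, there is a small $z$ with $\re z>0$ and $\abs{1+2a_2z}<1$. The claim follows from~\eqref{eq:apriori} and~\eqref{eq:gauss}.
\end{proof}

\subsection{The fractional kernel}
Fractional kernels have very accurate Markovian approximations~\cite{BB}. The next lemma shows that the singular values nevertheless fail to decay exponentially.

\begin{lemma}\label{lem:frac}
In the setting~\eqref{eq:frac} there is a bounded, strictly positive $\varphi\in L^2(0,\infty)$ with the following properties.
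\begin{enumerate}[(a)]
\item For $0<\delta\le\Delta$ there is $\ell_\delta\in E$ with $\abs{\ell_\delta}=C\delta^{-H}$ and $\cK\ell_\delta(t)=\varphi((T-t)/\delta)$.
\item The functions $r\mapsto\varphi(\E^jr)$, $j\ge0$, are linearly independent.
\end{enumerate}
Moreover $\lim_{N\to\infty}N^{-1}\log s_N=0$.
\end{lemma}

\begin{proof}
Let $\beta=H-\frac12\ne0$ and $w(x)=\beta^{-1}(2x-1)1_{[0,1]}(x)$. Integrating by parts, define
\[
\varphi(r)=\int_0^1(r+x)^\beta w(x)\D x=\int_0^1x(1-x)(r+x)^{\beta-1}\D x .
\]
This function is positive, bounded, and $O(r^{\beta-1})$ at infinity. Property (a) holds with $\ell_\delta(T+x)=\delta^{-1-\beta}w(x/\delta)$. Euler's beta integral gives, for $\re z=1/2$,
\[
\int_0^\infty r^{z-1}\varphi(r)\D r=\frac{\Gamma(z)\Gamma(1-\beta-z)}{\Gamma(1-\beta)(z+\beta+1)(z+\beta+2)}\ne0 .
\]
So $g(x)=\E^{x/2}\varphi(\E^x)$ has a continuous Fourier transform $\hat g$ without zeros.

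Fix an integer $B\ge1$. Put $\delta_j=\delta_0\E^{-j/B}$ and $f_j(r)=\delta_j^{-1/2}\varphi(r/\delta_j)$. The substitution $r=\E^x$ turns the $f_j$ into translates of $g$ with spacing $1/B$. By Plancherel's theorem, for finite sums,
\[
\Big\|\sum_jy_jf_j\Big\|_{L^2(0,\infty)}^2\ge c_B^2\abs y^2,\qquad c_B^2=B\min_{\abs\xi\le\pi B}\abs{\hat g(\xi)}^2>0 .
\]
The case $B=1$ gives (b). Next, $\sum_{j\ge0}\norm{f_j}_{L^2(T,\infty)}^2\le C_B\delta_0^{2-2H}$. Hence, for a small $\delta_0\le\Delta$ depending on $B$, we have $\norm{\sum y_jf_j}_{L^2(0,T)}\ge\frac12c_B\abs y$. By (a), $f_j(T-\cdot)$ is the image under $\cK$ of a vector of norm $C\delta_j^{-H-1/2}\le C_B\E^{2j/B}$. The min-max principle gives $s_N\ge c_B'N^{-1/2}\E^{-2N/B}$. Since $B$ is arbitrary, the last assertion follows.
\end{proof}

\section{Main theoretical results}\label{sec:main}

\subsection{Uniqueness in the first generation}

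\begin{theorem}\label{th:unique}
Let $F$ be real and smooth on $[0,T)$. The following are equivalent.
\begin{enumerate}[(i)]
\item For all $0\le t_0<t_1\le T$, two smooth solutions of~\eqref{eq:first} on $[t_0,t_1]$ that agree at time $t_1$ are equal.
\item Equation~\eqref{eq:first} is degenerate parabolic of order at most two.
\end{enumerate}
Moreover, let $u$ be any smooth solution on $[s,t_1]$ whose linearisation is not a Kolmogorov operator. Then, for some $t_0\in[s,t_1)$, there are infinitely many smooth solutions on $[t_0,t_1]$ with terminal value $u(t_1,\cdot)$.
\end{theorem}

\textbf{On the class of solutions.} The additional solutions are bounded, and so are all their Dupire and Fr\'echet derivatives. Their differences from $u$ vanish to infinite order at $t_1$. Thus, unlike in Tychonoff's example for the heat equation, a growth condition cannot restore uniqueness. A violation of (ii) at a single point is enough.

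\begin{proof}[Proof of Theorem~\ref{th:unique}]
We begin with the last assertion. Put $G(t,\omega,p)=F(t,\omega,Ju+p)-F(t,\omega,Ju)$. The $a_\alpha=\partial_{p_\alpha}G(\cdot,\cdot,0)$ are the coefficients of the linearisation. Let $m$ be the largest order of a coefficient that is not identically zero. Since the linearisation is not a Kolmogorov operator, there are a unit vector $e$, a sign $\varsigma$ satisfying~\eqref{eq:bad}, and a point $(t_0,\omega^0)$ at which $\varsigma a>0$. Assumption~\ref{ass:G} holds on $[t_0,t_1)$ with $\rho=c\,\varsigma a\,(t_1-t)$ and $c$ small. Proposition~\ref{prop:glue}(b) gives infinitely many flat $v$. They tend to $0$ uniformly as $t\uparrow t_1$, so the functionals $u+v$ are the required solutions.

(i)$\Rightarrow$(ii). Suppose that (ii) fails at $(s,\omega^0,p^0)$. Choose $\phi\in C_c^\infty(\bR^d)$ whose jet at $\omega^0_s$ is $p^0$. Let $Z$ solve
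\[
\dot Z=-F\big(t,\omega,\phi(\omega_t)+Z,(\partial^\alpha\phi(\omega_t))_{1\le\abs\alpha\le M}\big),\qquad Z(s)=0 .
\]
If $t_1>s$ is close enough to $s$, then $\abs Z\le1$ on $[s,t_1]\times\bD$. By~\eqref{eq:memory}, $u=\phi(\omega_t)+Z$ is a smooth solution on $[s,t_1]$, and $Ju(s,\omega^0)=p^0$. Its linearisation is not a Kolmogorov operator, so (i) fails by the previous paragraph.

(ii)$\Rightarrow$(i). This is the usual Feynman--Kac argument. The difference $v$ of two solutions $u+v$ and $u$ satisfies $\cL v=0$, where $\cL$ has coefficients $a_\alpha=\int_0^1\partial_{p_\alpha}F(t,\omega,Ju+\theta Jv)\D\theta$. By (ii), we can write
\[
\cL=\partial_t+\tfrac12\sum_{i,j}\mathsf a_{ij}\partial_i\partial_j+\sum_i\mathsf b_i\partial_i+\mathsf c,
\]
with bounded continuous coefficients and $\mathsf a$ symmetric and nonnegative. Given $(t,\omega)$ with $t<t_1$, the equation $\mathrm dX=\mathsf b\D s+\mathsf a^{1/2}\D W$, with $X=\omega$ on $[0,t]$, has a weak solution \cite[Theorem~IV.2.2]{IW}. The functional It\^o formula~\cite{CF,Dupire} gives
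\[
v(t,\omega)=\bE\Big[\exp\Big(\int_t^{t'}\mathsf c(s,X)\D s\Big)v(t',X)\Big],\qquad t<t'<t_1 .
\]
Letting $t'\uparrow t_1$ yields $v(t,\omega)=0$.
\end{proof}

\subsection{Density of the solutions}

\begin{theorem}\label{th:flex}
Let $\cL=\partial_t+\sum_{\abs\alpha\le m}a_\alpha\partial^\alpha$ have real coefficients in $\cS([0,T))$. Suppose that, for some unit vector $e$ and some sign $\varsigma$ satisfying~\eqref{eq:bad},
\[
\inf_{t,\omega}\ \varsigma\sum_{\abs\alpha=m}a_\alpha(t,\omega)e^\alpha>0 .
\]
Let $f\in\cS([0,T))$, let $w$ be any smooth functional on $[0,T]$, and let $\ep>0$. Then there is a smooth functional $u$ on $[0,T]$ such that
\[
\cL u=f,\qquad u(0,\cdot)=w(0,\cdot),\qquad u(T,\cdot)=w(T,\cdot),\qquad\abs{\partial^\alpha(u-w)}\le\ep\quad\text{for }\abs\alpha<m .
\]
\end{theorem}

The hypothesis holds for every operator of this form with real constant coefficients that is not a Kolmogorov operator.

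\textbf{On residual-based solvers.} Consider $\partial_tu=\partial_\omega^4u$ with the terminal value $\phi(\omega_T)$. As a PDE, this problem has one bounded solution. As a PPDE, it has smooth solutions that take any prescribed value at time $0$. So even a residual that vanishes at every path says nothing about that value. A solver for this PPDE can single out an answer only through its own regularisation.

\begin{proof}[Proof of Theorem~\ref{th:flex}]
Put $\tau=T-t$ and $\rho=\tau/T$, so that Assumption~\ref{ass:G} holds for $G=\sum a_\alpha p_\alpha$. We first make the residual flat by Borel summation. Let $r_j=\cL^j(\cL w-f)$. Let $\chi$ be a smooth function equal to $1$ near $0$ and vanishing on $[1,\infty)$. Define
\[
z=\sum_{j\ge0}z_j,\qquad z_j=\chi(\tau/\delta_j)\,\frac{\tau^{j+1}}{(j+1)!}\,r_j .
\]
A derivative of $z_j$ that contains $l\le j$ time derivatives is at most $C\tau^{j+1-l}1_{\tau\le\delta_j}$, where $C$ does not depend on $\delta_j$. Choose $\delta_j\le\min(1,T)$ so small that all such derivatives of total order at most $j+m$ are bounded by $\ep2^{-j-2}\tau^{j-l}$. Then the series converges in $\cS$. Its sum vanishes at $t=0$, tends to $0$ uniformly as $t\uparrow T$, and satisfies $\abs{\partial^\alpha z}\le\ep/2$ for $\abs\alpha<m$.

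For each $N$ and small $\tau$, the terms telescope:
\[
\cL\Big(w+\sum_{j\le N}z_j\Big)-f=\frac{\tau^{N+1}}{(N+1)!}\,r_{N+1}.
\]
Together with the bounds on the terms $j>N$, this shows that $r=f-\cL(w+z)$ is flat. Let $v$ be given by Proposition~\ref{prop:glue}(a) with $\ep/2$ in place of $\ep$, and take $u=w+z+v$.
\end{proof}

\subsection{Existence in the second generation}

\begin{theorem}\label{th:exist}
Consider the fractional forward curve~\eqref{eq:frac} with any state space $V$, and let $P$ be a complex polynomial. If $P$ is of Feynman--Kac type, then every $\Phi\in C_b^\infty(E)$ admits a bounded classical solution of~\eqref{eq:second}. Otherwise, the data that admit one form a meagre subset of $C_b^\infty(E)$.
\end{theorem}

\textbf{On the Hurst parameter.} The value $H=1/2$ must be excluded. In that case $K_t$ does not depend on $t$, and~\eqref{eq:second} is a family of one-dimensional PDEs.

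\begin{proof}[Proof of Theorem~\ref{th:exist}]
The first assertion is~\eqref{eq:FK}. Suppose that the solvable data are not meagre, so that Proposition~\ref{prop:apriori} applies. We show that $P$ is of Feynman--Kac type.

\textbf{1) The real part of $p$ is bounded above.} Take $\ell$ with $\cK\ell>0$. The polynomial $R\mapsto\log\abs{\Psi(R\ell)}$ has the same degree and the same leading sign as $\re p$. It is at most $C+k\log(1+\abs R)$ on $\bR$. Hence $\re p$ is constant, or has even degree and a negative leading coefficient.

\textbf{2) The real part of $p$ has degree at most two.} Otherwise Proposition~\ref{prop:decay}(a) would contradict Lemma~\ref{lem:frac}.

\textbf{3) The degree $m$ of $p$ is at most two.} Suppose that $m\ge3$. By Step~2, the coefficients of $p$ of order three or more are purely imaginary. Fix $N>18k$; constants may now depend on $N$. With $\varphi$ as in Lemma~\ref{lem:frac}, let $g_y(r)=\sum_{j=0}^{N-1}y_j\varphi(\E^jr)$ for $y\in\bR^N$. For large $R$ put
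\[
\delta=R^{-2},\qquad\mu=R^{(m-2)/3},\qquad\ell(y)=R\Big(\ell_\delta+\mu^{-1}\sum_{j=0}^{N-1}y_j\ell_{\delta\E^{-j}}\Big).
\]
For large $R$, the map $y\mapsto\ell(y)$ is an affine bijection onto an $N$-dimensional linear subspace of $E$. We have $\abs{\ell(y)}\le CR^3$ for $\abs y\le1$, and
\[
\Psi(\ell(y))=\exp\Big(\delta\int_0^{T/\delta}p\big(R(\varphi+\mu^{-1}g_y)\big)\D r\Big).
\]
Expand the exponent in $y$. The monomials of $p$ of degree at most two contribute bounded coefficients; for degree one this follows from the Cauchy--Schwarz inequality. A monomial of degree $i\ge3$ contributes, in degree $j$, purely imaginary coefficients of size $O(R^{i-2}\mu^{-j})=O(R^{i-m}\mu^{3-j})$. Therefore
\[
\Psi(\ell(y))=\exp\big(\I A_R(y)+\I\mu Q_R(y)+B_R(y)\big),
\]
where $A_R$ is real and affine, $Q_R$ is a real quadratic form, and $B_R$ is a polynomial of degree at most $m$ with bounded coefficients. As $R\to\infty$, $Q_R(y)$ tends to a nonzero multiple of $\int_0^\infty\varphi^{m-2}g_y^2$. This form is definite by Lemma~\ref{lem:frac}.

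Let $\chi$ be smooth and supported in the unit ball, with integral one. Apply~\eqref{eq:apriori}, after a translation in $y$, to the density $\chi(y)/\Psi(\ell(y))$. We get $1\le C\norm\Phi_{C^k}$, where
\[
\Phi(\gamma)=\int\E^{\I\langle\ell(y),\gamma\rangle-\I A_R(y)-\I\mu Q_R(y)}\,\E^{-B_R(y)}\chi(y)\D y .
\]
The Fourier transform of $\E^{-\I\mu Q_R}$ has constant modulus, which is at most $C\mu^{-N/2}$. So for $b\in C_c^\infty$ and all $x\in\bR^N$,
\[
\Big|\int\E^{\I x\cdot y-\I\mu Q_R(y)}b(y)\D y\Big|\le C\mu^{-N/2}\norm{\hat b}_{L^1}.
\]
Each derivative of $\Phi$ in a unit direction multiplies the amplitude $\E^{-B_R}\chi$ by an affine function with coefficients $O(R^3)$. Hence $\norm\Phi_{C^k}\le CR^{3k}\mu^{-N/2}\le CR^{3k-N/6}$. This tends to $0$, a contradiction.

\textbf{4) The remaining coefficients.} Now $p(\xi)=-a_2\xi^2+\I a_1\xi+a_0$. Step~1 gives $\re a_2\ge0$. Proposition~\ref{prop:decay}(b) and Lemma~\ref{lem:frac} then give $\im a_2=0$. If $a_2=0$, Step~1 also gives $\im a_1=0$.
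\end{proof}

\begin{remark}
The operators in~\cite{PS} also differentiate in a finite-dimensional variable $x$. Suppose that $\partial_tu+P(\partial_x,\partial_{\widetilde K_t})u=0$ has a bounded classical solution on $\bR^d\times V$ for every smooth datum. Take the datum $\E^{\I\xi\cdot x}\Phi(\gamma)$ and apply an invariant mean in $x$ to $\E^{-\I\xi\cdot x}u$. This gives a solution for the polynomial $P(\I\xi,\cdot)$. In the setting~\eqref{eq:frac}, that polynomial is therefore of Feynman--Kac type for every $\xi\in\bR^d$. In particular, the operator contains no path derivative of order three or more.
\end{remark}

\subsection{The threshold for a general kernel}

\begin{theorem}\label{th:threshold}
Let $t\mapsto K_t$ be a continuous curve in a real separable Hilbert space $E$, and take $V=E$. Let $q\ge4$ be even and $P(z)=-(-z^2)^{q/2}$. The following are equivalent.
\begin{enumerate}[(i)]
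\item Every $\Phi\in C_b^\infty(E)$ admits a bounded classical solution of~\eqref{eq:second}.
\item The singular values of $\cK$ decay exponentially.
\end{enumerate}
In that case there is exactly one solution in $C([0,T];C_b^\infty(E))$. For some $k$ and all $i$, it satisfies $\norm{u(t)}_{C^i}\le C\norm\Phi_{C^{i+k}}$.
\end{theorem}

\textbf{On the observation window.} Replace the window in~\eqref{eq:frac} by $[T+\ep,T+\Delta]$ with $0<\ep<\Delta$. Then $t\mapsto K_t$ extends holomorphically to a neighbourhood of $[0,T]$, and truncating its Chebyshev series shows that (ii) holds. The biharmonic equation is thus well posed for every such $\ep$, although $\cK$ has infinite rank. For $\ep=0$ it has no solution for generic data.

\begin{proof}[Proof of Theorem~\ref{th:threshold}]
Here $p(\xi)=-\xi^q$, so (i)$\Rightarrow$(ii) follows from Propositions~\ref{prop:apriori} and~\ref{prop:decay}(a).

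Assume (ii). Let $\Pi_N$ be the orthogonal projection onto the first $N$ singular vectors, or onto all of them if the rank is smaller than $N$. Then $\int_0^T\abs{K_r-\Pi_NK_r}^2\D r=\sum_{j>N}s_j^2\le C\E^{-cN}$. Fix $t\le s$, and put
\[
P_N(r)=P(\partial_{\Pi_NK_r}),\qquad A_N=\int_t^sP_N(r)\D r .
\]
Extend $N\mapsto A_N$ linearly between integers, with $A_0=0$. These constant-coefficient operators commute. For $0\le\theta\le N$, the operators $A_N-A_\theta$ and $\dot A_\theta=\mathrm dA_\theta/\mathrm d\theta$ have norm at most $C\E^{-c\theta}$ from $C_b^{i+q}$ to $C_b^i$.

The symbol of $A_\theta$ has the form $-\norm{f_\ell}_q^q$. Here $f_\ell$ is a function on two weighted copies of $[t,s]$, and it depends linearly on $\Pi_{\lceil\theta\rceil}\ell$. By Lemma~\ref{lem:TV}, $\E^{A_\theta}$ is the convolution with a signed measure of total variation at most $C_q^{\theta+1}$. For each $j$,
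\[
\E^{A_N}=\sum_{l=0}^j\frac{A_N^l}{l!}+\frac1{j!}\int_0^N\E^{A_\theta}\dot A_\theta(A_N-A_\theta)^j\D\theta .
\]
On exponentials, this follows by differentiating $\E^{A_\theta}\sum_{l\le j}(A_N-A_\theta)^l/l!$ in $\theta$. It extends to $C_b^\infty(E)$ because all the operators act on cosets of the finite-dimensional space $\Pi_NE$. On such a coset, a smooth function and finitely many of its derivatives are bounded pointwise limits of trigonometric polynomials and their derivatives.

Choose $j$ with $c(j+1)>\log C_q$, and let $k=q(j+1)$. The norm of the integrand then decays exponentially in $\theta$. So $U_N(t,s):=\E^{A_N}$ is bounded from $C_b^{i+k}$ to $C_b^i$, uniformly in $N$, $t$ and $s$.

The function $u_N(t)=U_N(t,T)\Phi$ solves the equation with $P_N$ in place of $P(\partial_{K_t})$, and it is bounded in every $C_b^i$ uniformly in $N$. For $N'\ge N$, Duhamel's formula gives
\[
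u_{N'}(t)-u_N(t)=\int_t^TU_N(t,r)\big(P_{N'}(r)-P_N(r)\big)u_{N'}(r)\D r .
\]
The right side is $O(\E^{-cN})$ in every $C_b^i$. Hence $u_N$ converges in $C([0,T];C_b^\infty(E))$ to a solution with the stated bound. The same formula, with any solution in this class in place of $u_{N'}$ and $P(\partial_{K_r})$ in place of $P_{N'}(r)$, shows that this solution is the limit of the $u_N$. This proves uniqueness.
\end{proof}

\section{Outlook}\label{sec:outlook}
For linear equations in Dupire's derivatives, and for constant-coefficient equations on the fractional forward curve, well-posedness for smooth data implies a Feynman--Kac formula. In these settings, the case for a PDE solver over Monte Carlo therefore has to be made on efficiency, or on special classes of data.

Our results do not exclude such classes. Data that are analytic, or that lie in a signature reproducing kernel Hilbert space, may well have a distinguished solution, and we make no claim about the convergence of the scheme of~\cite{PS} for them. It would be useful to know the exact regularity, between analytic and $C^\infty$, at which well-posedness is lost. We have also not treated systems, equations of higher order in time, or second-generation equations with variable coefficients.

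\appendix

\section{Proofs of the technical estimates}\label{sec:app}

\subsection{Smoothness of the amplitudes}

\begin{lemma}\label{lem:smooth}
The solution $(A_n)$ of~\eqref{eq:amplitude} constructed in the proof of Proposition~\ref{prop:glue} is a rapid sequence in $\cS$.
\end{lemma}

\begin{proof}
Let $A^{(i)}$ be the iterates of~\eqref{eq:picard}, with $A^{(0)}=0$. Each $A_n^{(i)}$ lies in $\cB$, since its equation involves only five components of $A^{(i-1)}$.

\textbf{1) Fr\'echet derivatives.} We show by induction on $k$ that $\sup_i\norm{D^kA^{(i)}}_j<\infty$ for every $j$. For $k=0$ this follows from~\eqref{eq:contraction}. Let $k\ge1$, and write $A=A^{(i)}$ and $A'=A^{(i+1)}$. Differentiating~\eqref{eq:picard} $k$ times in unit directions gives
\[
\frac{\mathrm d}{\mathrm dt}D^kA_n'=-\zeta_n\lambda_nD^kA_n'-\frac{\zeta_n}{\psi_n}\sum_{\abs{l-n}\le2}\frac{\partial R}{\partial A_l}D^kA_l+S_n,\qquad D^kA_n'(t_0)=0,
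\]
where $S_n$ contains only derivatives of $A$ and $A'$ of order less than $k$.

The function $R+r$ vanishes at $A=0$, and so do its derivatives in $\omega$ at fixed $A$. Hence each term of $S_n$ is bounded by a tame sequence times one of two kinds of factor. The first is a derivative of $r$ on the support of $\zeta_n$. The second is a derivative of order between $0$ and $k-1$ of $A_n'$, or of some $A_l$ with $\abs{l-n}\le2$. By flatness of $r$ and the induction hypothesis, $(\sup\abs{S_n})_n$ is rapid, uniformly in $i$. Now~\eqref{eq:ode}, \eqref{eq:rate}, \eqref{eq:weights} and~\eqref{eq:dominance} give
\[
\norm{D^kA^{(i+1)}}_j\le\tfrac12\norm{D^kA^{(i)}}_j+C_{k,j},
\]
which completes the induction.

For each $n$, the iterates converge uniformly and all their Fr\'echet derivatives are bounded uniformly in $i$. Landau's inequality $\norm{Df}_\infty^2\le4\norm f_\infty\norm{D^2f}_\infty$, applied repeatedly to differences of iterates, shows that these derivatives converge uniformly too. So $A_n\in\cB$, and $(\sup\norm{D^kA_n})_n$ is rapid for each $k$.

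\textbf{2) Dupire derivatives.} By~\eqref{eq:memory}, $\partial_iA_n=0$ and $\partial_tA_n$ is the right side of~\eqref{eq:amplitude}. Differentiate again and substitute these two identities. By induction on the length of a word $\mathfrak w$, the derivative $\partial^{\mathfrak w}A_n$ is a smooth function of $(t,\omega)$, of boundedly many neighbouring $A_l$, and of derivatives of $r$ cut off to a set where $\rho\le C2^{-n}$. This function has tame derivatives, and it vanishes when the last two groups of arguments vanish. By Step~1 and the flatness of $r$, we have $\partial^{\mathfrak w}A_n\in\cB$, and the norms of its Fr\'echet derivatives are rapid in $n$.
\end{proof}

\subsection{Total variation of polyharmonic kernels}
We use the functional Santal\'o inequality of Ball; see~\cite{AKM}. It states that $\int\E^{-U}\int\E^{-U^*}\le(2\pi)^N$ for every even convex function $U$ on $\bR^N$ with $0<\int\E^{-U}<\infty$, where $U^*$ is the Legendre transform of $U$.

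\begin{lemma}\label{lem:TV}
Let $q\ge2$ be even, and let $\xi\mapsto f_\xi$ be a linear map from $\bR^N$ into a real $L^q$ space. Then $\exp(-\norm{f_\xi}_q^q)$ is the Fourier transform of a signed measure of total variation at most $C_q^N$, where $C_q\ge1$ depends only on $q$.
\end{lemma}

\begin{proof}
After passing to a quotient, we may assume that $\norm\xi:=\norm{f_\xi}_q$ is a norm. The function $\Xi(\xi)=\exp(-\int f_\xi^q)$ is entire, and it is the Fourier transform of a real Schwartz function $\nu$. By Young's inequality, there is $b=b(q)$ such that $2\re(x+\I y)^q\ge x^q-by^q$ for real $x,y$. Thus
\[
\abs{\Xi(\xi+\I\eta)}^2\le\exp(-\norm\xi^q+b\norm\eta^q).
\]
Put $I_0=\int\E^{-\norm\xi^q}\D\xi$. A shift of contour and Plancherel's theorem give
\[
\int\nu(x)^2\E^{2\eta\cdot x}\D x\le(2\pi)^{-N}I_0\,\E^{b\norm\eta^q}.
\]
Multiply by $\E^{-(b+1)\norm\eta^q}$ and integrate in $\eta$. This yields
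\[
\int\nu^2W\le(2\pi)^{-N}I_0^2,\qquad\text{where }W(x)=\int\E^{2\eta\cdot x-(b+1)\norm\eta^q}\D\eta .
\]

Let $b'=2^{q-1}(b+1)$, $U=b'\norm\cdot^q$ and $I_1=\int\E^{-U}=(b')^{-N/q}I_0$. We have $(b+1)\norm{y+\eta}^q\le U(y)+U(\eta)$. Shifting $\eta$ by $y$ and using that $U$ is even, we get $W(x)\ge I_1\E^{2y\cdot x-U(y)}$ for every $y$. Hence $W(x)\ge I_1\E^{U^*(2x)}$, and the Santal\'o inequality gives $\int W^{-1}\le(2\pi)^NI_1^{-2}$. By the Cauchy--Schwarz inequality, $\int\abs\nu\le I_0/I_1=(b')^{N/q}$.
\end{proof}

\end{document}
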